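# SHARP GAP RATES FOR M-STATIONARITY IN THE ℓ¹-PENALTY SCHEME FOR THE OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ¹-penalty scheme of Hintermüller, Löbhard and Tber is studied for box-constrained control of the obstacle problem for the Laplacian. Limits of its first order points were known to satisfy a weak form of C-stationarity. They are shown to be M-stationary, in any dimension $n$, if the complementarity gap is $O(\gamma^{-2-q'})$ in the penalty parameter $\gamma$. Here the force and the finite control bounds belong to $L^q$, $2\le q\le\infty$, $q'$ is the conjugate exponent, and the gradients of the tracking term are assumed to stay bounded in $L^\infty$. For $n\ge2$ the rate is optimal for every $q$. For second order points, the gap condition can be dropped if the force and the control bounds are continuous and satisfy certain strict inequalities. This fails for some force that lies in every $L^q$ with $q<\infty$. For point tracking with $n\le3$ and suitably coupled parameters, the positive results hold away from the tracking points, without additional dual constraints.

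*Key words and phrases.* Optimal control of variational inequalities, elastic mode algorithm, C-stationarity, M-stationarity, point tracking.

## 1. INTRODUCTION

We are concerned with the optimal control problem

$$
\begin{aligned}
&\text{Minimize } && J(y,u)=j(y)+\tfrac\nu2\|u\|^2_{L^2(\Omega)}\\
&\text{over } && (y,u,\xi)\in H_0^1(\Omega)\times U_{ad}\times H^{-1}(\Omega)\\
&\text{subject to } && Ay=u+f+\xi,\quad y\ge0,\quad \xi\ge0,\quad \langle\xi,y\rangle=0,
\end{aligned}\tag{1}
$$

where $A=-\Delta$, $\nu>0$, and $U_{ad}$ is given by pointwise bounds. Hintermüller, Löbhard and Tber [12] move the *gap* $\langle\xi,y\rangle$ into the objective with a weight $\gamma$. The resulting problems are non-convex, so a solver can only be expected to find stationary points. The question is what the limits of these points satisfy as $\gamma\to\infty$. Such limits need not be local minimizers of (1).

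The usual answers are, in increasing strength, C-, M- and strong stationarity; see [17, 20]. In finite dimensions, under a linear independence condition, feasible limits of first order points of the penalty problems are C-stationary, and those of second order points are M-stationary [4, 13]. In function space, [12, Thm. 2.9] gives a weak form of C-stationarity in which the complementarity conditions for the multipliers are three scalar relations. An iterate with gap zero is itself strongly stationary [12, Thm. 2.12]. How second order information could be used is left open in [12, Sec. 2.3].

Smoothing the variational inequality also leads to C-stationarity; see [18] and the recent papers [2, 3]. M-stationarity was derived for $n=1$ in [14, 20]. The closest result for $n\ge2$ is due to Wachsmuth [20], who obtains M-stationarity from a different regularization under the hypothesis that the adjoint states converge in capacity. Weak convergence is not enough [11], because many small holes can produce an additional term in the limit equation [10].

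We show that the gap, a number available at each iterate, rules out this effect if it decays fast enough. Suppose that $j'(y_k)$ stays bounded in $L^\infty(\Omega)$ and that $f$ and the finite control bounds lie in $L^q(\Omega)$, $2\le q\le\infty$. Then limits of first order points are M-stationary provided that

$$
\langle\xi_k,y_k\rangle\le C\gamma_k^{-2-q'},\qquad \tfrac1q+\tfrac1{q'}=1. \tag{2}
$$

The rate is $\gamma^{-4}$ for square integrable data and $\gamma^{-3}$ for bounded data, whereas $\gamma^{-2}$ always holds. No constraint qualification or second order condition is used. For $n\ge2$, the constant $C$ cannot be replaced by any function of $\gamma_k$ that tends to infinity. Unlike [12], we treat only the Laplacian, since the proof uses mean values and a two-phase monotonicity formula.

Section 2.1 establishes pointwise C-stationarity, and Section 2.2 contains the main result, Theorem 2.11. In Section 2.3 we show that, for more regular data, second order points satisfy a local version of (2) wherever it is needed. Section 3 treats point tracking. The examples in Section 4 show that (2) is optimal, that the finite dimensional result on second order points fails for integrable forces, and that strong stationarity cannot be concluded.

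**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ for duality pairings, $\chi_E$ for characteristic functions, and $w^\pm=\max(\pm w,0)$.

Sobolev functions are identified with their quasi-continuous representatives, which agree quasi everywhere (q.e.) with their Lebesgue values [1, Ch. 6]. A non-negative $\sigma\in H^{-1}$ is a Radon measure that vanishes on sets of capacity zero, and $\langle\sigma,v\rangle=\int v\,d\sigma$; see [5, Sec. 6.4].

The mean of $w$ over $B_r(x)$ is $M_rw(x)$. We use the mean value formula

$$
M_rw-w=G_r*\Delta w, \tag{3}
$$

where $G_r=r^{2-n}G_1(\cdot/r)\in W^{1,1}(\mathbb R^n)$ is radial, non-negative, supported in $\overline{B_r(0)}$, and has integral $r^2/(2n+4)$.

## 2. THE $L^2$-TRACKING CASE

**Assumption 2.1.** $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain, $A=-\Delta$, $\nu>0$, $f\in L^2(\Omega)$, and $j:L^2(\Omega)\to\mathbb R$ is continuously differentiable. The admissible set is $U_{ad}=\{u\in L^2(\Omega)\mid\underline u\le u\le\bar u\}$, where $\underline u\in L^2(\Omega)\cup\{-\infty\}$, $\bar u\in L^2(\Omega)\cup\{\infty\}$ and $\underline u\le\bar u$.

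Let $\Pi$ be the pointwise projection onto $U_{ad}$ and put $u_0=\Pi0$. For $\gamma\ge1$, the penalty problem $(P_\gamma)$ is to minimize

$$
J_\gamma(y,u,\xi)=J(y,u)+\gamma\langle\xi,y\rangle
$$

subject to all constraints of (1) except $\langle\xi,y\rangle=0$.

### 2.1. First Order Points and C-Stationarity

Following [12, Prop. 2.6], we call $(y,u,\xi)$ a *first order point* of $(P_\gamma)$ if there are $p,\tau\in H_0^1(\Omega)$ and $\vartheta\in H^{-1}(\Omega)$ such that, with $g=-j'(y)$,

$$
\begin{gathered}
Ay=u+f+\xi,\qquad u=\Pi(p/\nu),\qquad Ap=g+\vartheta-\gamma\xi,\qquad \tau=\gamma y-p,\\
y,\xi,\vartheta,\tau\ge0,\qquad\langle\vartheta,y\rangle=\langle\xi,\tau\rangle=0 .
\end{gathered}\tag{4}
$$

Thus $\vartheta$ is concentrated on $\{y=0\}\subset\{p\le0\}$, and $\xi$ is concentrated on $\{p=\gamma y\}\subset\{p\ge0\}$. We need the following form of Kato's inequality, cf. [7].

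**Lemma 2.2.** *Let $w\in H^1_{loc}$, and let $\sigma=Aw$ be a difference of non-negative elements of $H^{-1}_{loc}$. Then $Aw^+\le\chi_{\{w>0\}}\sigma$. In particular, $\chi_{\{w=0\}}\sigma\le0$ if $w\ge0$.*

*Proof.* Let $0\le\phi\in C_c^\infty$ and $t_\varepsilon=\min(w^+/\varepsilon,1)$. Since $\nabla w\cdot\nabla t_\varepsilon\ge0$, we have $\int\phi t_\varepsilon\,d\sigma\ge\int t_\varepsilon\nabla w\cdot\nabla\phi$. Now let $\varepsilon\to0$. □

**Lemma 2.3.** *Let (4) hold with some $g\in L^2(\Omega)$. Then $\xi\in L^2(\Omega)$. With $\mu:=\gamma\xi\chi_{\{p>0\}}$ and a non-negative $\ell\in H^{-1}(\Omega)$ concentrated on $\{p=0\}$, we have*

$$
\xi\le(u+f)^-+g^+/\gamma,\qquad Ay\le(u+f)^++g^+/\gamma, \tag{5}
$$

$$
Ap^+=\chi_{\{p>0\}}g-\mu-\ell,\qquad Ap^-\le-\chi_{\{p<0\}}g,\qquad \Delta p\le|g|+\mu, \tag{6}
$$

$$
\|\nabla p^+\|^2+\gamma^2(\xi,y)=(g,p^+). \tag{7}
$$

*Proof.* Lemma 2.2 for $y$ gives $\xi\le-(u+f)$ on $\{y=0\}$. Next,

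$$
A\tau=\gamma(u+f)-g+2\gamma\xi-\vartheta .
$$

Hence Lemma 2.2 for $\tau$ gives $2\gamma\xi\le g-\gamma(u+f)$ on $\{y>0,\ \tau=0\}$. These two sets carry $\xi$, and (5) follows.

Testing the equation for $p$ with $p^+$ gives (7). Lemma 2.2 for $\pm p$ gives the first two relations in (6) with some $\ell\ge0$. Testing the first of them with $|p|$ and using (7), we find $\langle\ell,|p|\rangle=0$.

Outside $N=\{y=p=0\}$ we have $\gamma\xi=\mu$ and thus $Ap\ge g-\mu$. Since $y\in H^2_{loc}(\Omega)$, $Ay$ vanishes a.e. on $N$. Therefore $\chi_NAp=-\chi_NA\tau\ge0$, which completes (6). □

With Section 3 in mind, we formulate stationarity on an open set $\omega\subset\Omega$. For $0\le w\in H^1_{loc}(\omega)$, let $V(w)$ be the set of non-negative $v\in H_0^1(\Omega)$ with compact support in $\omega$ that vanish q.e. on $\{w=0\}$. Then

$$
\text{every }v\in V(w)\text{ is an }H^1\text{-limit of functions }0\le v_i\le\min(v,t_iw),\quad t_i>0. \tag{8}
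$$

Indeed, let $0\le\zeta\in C_c^\infty(\omega)$ equal $1$ on $\operatorname{supp}v$. The tangent cone to $(H_0^1(\Omega))_+$ at $\zeta w$ consists of the functions that are non-negative q.e. on $\{\zeta w=0\}$; see [15] or [5, Thm. 6.57]. It contains $-v$. So there are $z_i\to v$ with $z_i\le t_i\zeta w$, and we take $v_i=\min(z_i^+,v)$.

**Definition 2.4.** Let $(y,u,\xi)$ be feasible for (1) with $\xi\in L^2(\Omega)$, and let $g=-j'(y)$ in $\omega$. The point is *C-stationary in $\omega$* if there is $p\in L^2(\Omega)\cap H^1_{loc}(\omega)$ with $u=\Pi(p/\nu)$ and $\xi p=0$ a.e., such that $\lambda=Ap-g$ satisfies

$$
\langle\lambda,\cdot\rangle=0\text{ on }V(y),\qquad\langle\lambda,\cdot\rangle\ge0\text{ on }V(p^-),\qquad\langle\lambda,\cdot\rangle\le0\text{ on }V(p^+).
$$

It is *M-stationary in $\omega$* if, in addition, $\langle\lambda,\cdot\rangle=0$ on $V(p^+)$.

For $\omega=\Omega$ we omit "in $\omega$". In this case the compact supports can be dropped by density, and C-stationarity implies the system (14) of [12].

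Our definition of M-stationarity yields the one in [20]. By (8) and the splitting $v_i=\min(v_i,t_iw_1)+(v_i-t_iw_1)^+$, each element of $V(w_1+w_2)$ is a limit of elements of $V(w_1)+V(w_2)$. Suppose that $v=0$ q.e. on $\{y=p=0\}$ and $v\ge0$ q.e. on $\{y=0,\ p<0\}$. Applying the preceding observation to $v^+$ with $y+p^++p^-$ and to $v^-$ with $y+p^+$, we get $\langle\lambda,v\rangle\ge0$. This is the condition of [20] for the partition of the biactive set by the sign of $p$.

**Proposition 2.5.** *Consider solutions of (4) with parameters $\gamma_k\to\infty$ and right-hand sides $g_k\in L^2(\Omega)$. Suppose that*

$$
\begin{gathered}
y_k\to y\text{ in }H_0^1(\Omega),\qquad p_k\to p\ \text{ and }\ \xi_k\rightharpoonup\xi\text{ in }L^2(\Omega),\qquad\gamma_k(\xi_k,y_k)\to0,\\
p_k\rightharpoonup p\text{ in }H^1_{loc}(\omega),\qquad g_k\to g=-j'(y)\text{ in }L^2_{loc}(\omega).
\end{gathered}\tag{9}
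$$

*Then $u_k\to u=\Pi(p/\nu)$ in $L^2(\Omega)$, and $(y,u,\xi)$ is C-stationary in $\omega$ with multiplier $p$. Moreover, $\sigma=Ap^+-g$ is a Radon measure on $\omega$ that vanishes on sets of capacity zero. The point is M-stationary in $\omega$ if $p^+\sigma=0$.*

*Proof.* The convergence of $u_k$ and feasibility are immediate. Also

$$
(\xi,|p|)=\lim(\xi_k,|p_k|)=\lim\gamma_k(\xi_k,y_k)=0.
$$

Let $v\in V(y)$ with $v\le ty$. Then $v_k=\min(v,ty_k)\to v$ in $H^1_0(\Omega)$, and

$$
|\langle Ap_k-g_k,v_k\rangle|=\gamma_k(\xi_k,v_k)\le t\gamma_k(\xi_k,y_k)\to0 .
$$

By (8), $\lambda$ vanishes on $V(y)$.

For $v\in V(p^+)$ we have $\nabla v=0$ a.e. on $\{p\le0\}$ and $\chi_{\{p_k>0\}}v\to v$ in $L^2(\Omega)$. Thus (6) yields

$$
\langle Ap,v\rangle=\langle Ap^+,v\rangle=\lim\langle Ap_k^+,v\rangle\le(g,v).
$$

The argument for $V(p^-)$ is the same.

Finally, (6) gives $Ap^+\le|g|$ in $\omega$, so $\sigma$ is a difference of non-negative elements of $H^{-1}_{loc}(\omega)$. For $v\in V(p^+)$ we have $\langle\lambda,v\rangle=\int_{\{p>0\}}v\,d\sigma$, which vanishes if $p^+\sigma=0$. □

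**Theorem 2.6.** *Under Assumption 2.1, let $(y_k,u_k,\xi_k)$ be first order points of $(P_{\gamma_k})$ with $\gamma_k\to\infty$ and $j'(y_k)$ bounded in $L^2(\Omega)$. Then a subsequence satisfies (9) with $\omega=\Omega$, its limit is C-stationary, and*

$$
\|\nabla(p_k^+-p^+)\|^2+\gamma_k^2(\xi_k,y_k)\to-\langle\lambda,p^+\rangle. \tag{10}
$$

*Proof.* By (6) and (7), $\|\nabla p_k\|$ and $\gamma_k^2(\xi_k,y_k)$ are bounded. Hence $u_k$ and, by (5), $\xi_k$ are bounded in $L^2(\Omega)$. Compactness of the embeddings $H_0^1\subset L^2\subset H^{-1}$ and continuity of $j'$ give (9) along a subsequence, so Proposition 2.5 applies. Formula (10) follows from (7) and $p_k^+\rightharpoonup p^+$ in $H_0^1(\Omega)$. □

**Remark 2.7.** The bound on $j'(y_k)$ follows from the hypotheses of [12, Thm. 2.9], under which $y_k$ is bounded in $H_0^1(\Omega)$.

For $j(y)=\frac12\|y-y_d\|^2$ it is automatic. Here $g_k\le y_d^+$, so $p_k^+\le A^{-1}y_d^+$ by (6), and (5) gives

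$$
0\le y_k\le A^{-1}\big(|u_0+f|+\nu^{-1}A^{-1}y_d^++y_d^+\big).
$$

In particular, $j'(y_k)$ is bounded in $L^\infty(\Omega)$ if $y_d\in L^\infty(\Omega)$ and either $n\le3$ or $u_0+f\in L^\infty(\Omega)$.

### 2.2. M-Stationarity under a Gap Condition

By (10), M-stationarity of the limit multipliers requires strong convergence of $p_k^+$. We derive it from the following local condition on an open set $\omega'\subset\omega$.

**Assumption 2.8.** The convergences (9) hold, and $g_k$ is bounded in $L^\infty_{loc}(\omega')$. For some $q\in[2,\infty]$ we have $(u_0+f)^-\in L^q_{loc}(\omega')$, and $\gamma_k^{2+q'}\xi_ky_k$ is bounded in $L^1_{loc}(\omega')$.

Put $m_k=\mu_k+\ell_k$ and $\rho_k=\gamma_k^{-q'}$. On compact subsets of $\omega'$ we then have

$$
\|p_k\|_{L^\infty}+\int dm_k+\|(\Delta y_k)^+\|_{L^q}+\|\xi_k\|_{L^q}\le C. \tag{11}
$$

The first bound follows from $A|p_k|\le|g_k|$ and (3). The second is obtained by testing the equation for $p_k^+$ with a cut-off function. The other two follow from (5), $\Delta y_k\le(u_k+f)^-$ and $|u_k-u_0|\le|p_k|/\nu$.

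We shall use the theorem of Caffarelli, Jerison and Kenig [9], in the version of Velichkov [19], which does not require continuity. It implies the following. If $w_1,w_2\in H^1(B_2(0))$ are non-negative, $w_1w_2=0$ and $\Delta w_i\ge-1$, then

$$
M_r(|\nabla w_1|^2)(0)\,M_r(|\nabla w_2|^2)(0)\le C_n\Big(1+\int_{B_2(0)}(w_1^2+w_2^2)\Big)^2,\qquad 0<r\le\tfrac12. \tag{12}
$$

The case $n=1$ follows by adding a variable.

The first lemma says that, on average, $p_k^+$ is of order $\rho_k$ within distance $\rho_k$ of the measure $m_k$.

**Lemma 2.9.** *Under Assumption 2.8, for every compact $K\subset\omega'$ there is $C$ such that, for large $k$,*

$$
\int_K\big(p_k^++M_{\rho_k}p_k^+\big)\,dm_k\le C\rho_k .
$$

*Proof.* We omit the index $k$. First,

$$
\int_Kp^+dm=\gamma\int_Ky\,d\mu=\gamma^2\int_K\xi y\le C\rho .
$$

By (11), $\|\mu\|_{L^1(K)}\le C$ and $\|\mu\|_{L^q(K)}\le C\gamma$. Since $1\le q'\le q$, interpolation gives $\|\mu\|_{L^{q'}(K)}\le C\gamma^{q'-1}$. From $p^+\le\gamma y$, (3) and Young's inequality we obtain

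$$
\int_KM_\rho p^+\,d\mu\le\gamma\int_K\big(y+G_\rho*(\Delta y)^+\big)\,d\mu\le C\rho+C\gamma^{q'}\rho^2\le C\rho. \tag{13}
$$

It remains to treat $\ell$. By (6) and (11), estimate (12) applies to $p^\pm$ after a fixed rescaling. Since $p^+p^-=0$, the product $M_\rho p^+(x)\,M_\rho p^-(x)$ is minus the covariance of $p^+$ and $p^-$ on $B_\rho(x)$. The Poincaré inequality and (12) therefore give

$$
M_\rho p^+\,M_\rho p^-\le C\rho^2\big(M_\rho(|\nabla p^+|^2)\,M_\rho(|\nabla p^-|^2)\big)^{1/2}\le C\rho^2\quad\text{on }K.
$$

So the smaller of the two means is at most $C\rho$.

By (3) and the last relation in (6), $M_\rho p-p\le G_\rho*\mu+C\rho^2$ near $K$. Both sides are locally in $H^1$, so this holds q.e. As $p=0$ $\ell$-a.e., we conclude that

$$
M_\rho p^+=\min(M_\rho p^+,M_\rho p^-)+(M_\rho p)^+\le C\rho+G_\rho*\mu\qquad\ell\text{-a.e. on }K.
$$

Let $K'\subset\omega'$ be a compact neighborhood of $K$. Formula (3) for $p^+$ and the first relation in (6) give $G_\rho*\ell\le M_\rho p^++C\rho^2$ a.e. on $K'$. By the symmetry of $G_\rho$ and (13) for $K'$,

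$$
\int_KG_\rho*\mu\,d\ell\le\int_{K'}G_\rho*\ell\,d\mu\le C\rho .
$$

Since $\ell(K)\le C$, the assertion follows. □

This bound at a single length scale prevents concentration of the gradients.

**Lemma 2.10.** *Under Assumption 2.8, $p_k^+\to p^+$ in $H^1_{loc}(\omega')$, and $p^+\sigma=0$ in $\omega'$.*

*Proof.* Fix $\zeta\in C_c^\infty(\omega')$ with $0\le\zeta\le1$ and a compact neighborhood $K\subset\omega'$ of its support. We omit $k$, which is large, and write $P=p^+$.

Let $z$ be the Newtonian potential with $Az=\chi_{K\cap\{p>0\}}g$. It is bounded in $C^1(K)$, and $Q=P-z$ satisfies $\Delta Q=m$ in the interior of $K$. For $|h|<\rho$, a subscript $h$ denotes translation by $h$, and we put $w^h=Q_h-Q$. Near $\operatorname{supp}\zeta$,

$$
Aw^h=m-m_h,\qquad -P-C\rho\le w^h\le P_h+C\rho,\qquad\|w^h\|_{L^2}\le C\rho .
$$

Testing with $\zeta w^h$ gives

$$
\int\zeta|\nabla w^h|^2=\int\zeta w^h\,d(m-m_h)+\frac12\int(w^h)^2\Delta\zeta\le\int_K(P_h+P_{-h})\,dm+C\rho. \tag{14}
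$$

Next, let $R$ be a uniform upper bound for $P$ on $K$, and put $\psi(t)=t(2R-t)$ and $W=(w^h)^+$. Lemma 2.2 gives $AW\le m$. We test this inequality with $\zeta\psi(P)\ge0$ and subtract the equation for $P$ tested with $\zeta\psi'(P)W$. The terms containing $\nabla W\cdot\nabla P$ cancel. Using $\psi''=-2$ and one integration by parts, we obtain

$$
\begin{aligned}
2\int\zeta W|\nabla P|^2&\le\int\zeta\big(\psi(P)+\psi'(P)W\big)\,dm\\
&\quad+\int W\big(2\psi'(P)\nabla P\cdot\nabla\zeta+\psi(P)\Delta\zeta-\zeta\psi'(P)\chi_{\{p>0\}}g\big)\\
&\le C\int_K(P+P_h)\,dm+C\rho .
\end{aligned}\tag{15}
$$

By Lemma 2.9, the averages over $h\in B_\rho(0)$ of the right-hand sides of (14) and (15) are at most $C\rho$.

Let $\tilde Q$ be a standard mollification of $Q$ with radius $\rho$. Then $|\nabla\tilde Q|$ is at most $C/\rho$ times the average of $|w^h|$. Since $Q$ is subharmonic, the average of $w^h$ is non-negative. Hence the average of $|w^h|$ is at most twice that of $(w^h)^+$. With Jensen's inequality for (14), we arrive at

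$$
\int\zeta|\nabla(\tilde Q-Q)|^2\le C\rho,\qquad\int\zeta|\nabla\tilde Q|\,|\nabla P|^2\le C.
$$

Let $T>4\sup_k\|\nabla z\|_{L^\infty(K)}$. Wherever $|\nabla P|>T$, either $|\nabla\tilde Q|\ge T/4$ or $|\nabla(\tilde Q-Q)|\ge|\nabla P|/2$. Consequently

$$
\int_{\{|\nabla p_k^+|>T\}}\zeta|\nabla p_k^+|^2\le\frac CT+C\rho_k .
$$

As $\rho_k\to0$, the functions $|\nabla p_k^+|^2$ are locally equi-integrable. The measures $\Delta p_k^+$ are locally bounded, so $\nabla p_k^+$ is relatively compact in $L^1_{loc}(\omega')$. Vitali's theorem gives the strong convergence.

Finally, for $\phi\in C_c^\infty(\omega')$,

$$
\int\phi p^+d\sigma=\lim\langle Ap_k^+-g_k,\phi p_k^+\rangle=-\lim\gamma_k^2\int\phi\,\xi_ky_k=0 .\qquad\square
$$

We can now state the main result.

**Theorem 2.11.** *In the situation of Theorem 2.6, suppose that $j'(y_k)$ is also bounded in $L^\infty_{loc}(\Omega)$. Let $q\in[2,\infty]$ be such that $(u_0+f)^-\in L^q_{loc}(\Omega)$ and*

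$$
\langle\xi_k,y_k\rangle\le C\gamma_k^{-2-q'} .
$$

*Then every limit $(y,u,\xi,p)$ in the sense of (9) is M-stationary, and $p_k^+\to p^+$ strongly in $H_0^1(\Omega)$ along the corresponding subsequence.*

*Proof.* Assumption 2.8 holds with $\omega'=\Omega$. Lemma 2.10 and Proposition 2.5 give M-stationarity. In particular $\langle\lambda,p^+\rangle=0$, and (10) gives the strong convergence. □

For $q=2$ the condition on $u_0+f$ is void. So, by Remark 2.7, for quadratic tracking of a bounded target with $n\le3$, the rate $\gamma_k^{-4}$ is the only thing to check.

### 2.3. Second Order Points

Let $j$ be twice continuously differentiable. A first order point $x=(y,u,\xi)$ is a *second order point* if

$$
j''(y)[v,v]+\nu\|h\|^2+2\gamma\langle\eta,v\rangle\ge0 \tag{16}
$$

for every $d=(v,h,\eta)$ such that $x\pm td$ is feasible for $(P_\gamma)$ for some $t>0$. Every local minimizer of $(P_\gamma)$ satisfies (16).

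**Assumption 2.12.** The finite control bounds are continuous in $\Omega$, and $\underline u<0<\bar u$. Moreover $f\in L^\infty_{loc}(\Omega)$, and $\bar u+f$ has a positive essential infimum on each compact subset of $\Omega$.

**Theorem 2.13.** *In the situation of Theorem 2.6, let $j$ be of class $C^2$, let the iterates be second order points, let $j'(y_k)$ be bounded in $L^\infty_{loc}(\Omega)$, and let Assumption 2.12 hold. Suppose that $f$ is continuous, or that $j'(y_k)\le0$ for all $k$. Then the conclusions of Theorem 2.11 hold.*

*Proof.* By (5) and (6), the sequences $p_k,u_k,\xi_k,Ay_k$ are locally bounded in $L^\infty$. Hence $y_k\to y$ locally uniformly, and $y$ is continuous.

In the open set $\{y>0\}$ we have $p^+\sigma=0$, because $\phi p^+\in V(y)$ for non-negative test functions $\phi$ supported there. Since $\sigma$ does not charge sets of capacity zero, it suffices to prove that $p^+\sigma=0$ near each Lebesgue point $x_0$ of $p$ with $y(x_0)=0<p(x_0)$. All balls below are centered at $x_0$.

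*Step 1: The upper bound is inactive.* By (3),

$$
0\le M_ry(x_0)\le-G_r*(u+f)(x_0).
$$

The locally bounded function $u$ has the Lebesgue value $u(x_0)=\min(p(x_0)/\nu,\bar u(x_0))>0$. We divide by $\int G_r$ and let $r\to0$. Assumption 2.12 then yields $u(x_0)<\bar u(x_0)$, that is, $p(x_0)<\nu\bar u(x_0)$. If $f$ is continuous, we also obtain $f(x_0)\le-u(x_0)<0$.

By (3) and (6),

$$
p_k^+\le p(x_0)+2^nM_{2r}\big(|p_k-p(x_0)|\big)(x_0)+Cr^2\quad\text{in }B_r.
$$

For small $r$ and large $k$, the function $\bar u-p_k/\nu$ is therefore bounded below by a positive constant in $B_r$.

*Step 2: $p_k\ge0$ in a fixed ball for large $k$.* If $g_k\ge0$, this follows from (6). Otherwise $f$ is continuous, and we adapt the non-degeneracy argument for the obstacle problem [8].

Choose $\varepsilon,R>0$ with $f\le-2\varepsilon$ in $B_R$, and then $c>0$ with $c\varepsilon\ge1+|g_k|$ there. After shrinking $R$, we have $cy_k\le\nu\varepsilon$ in $B_R$ and $\gamma_k\ge c$ for large $k$. Put $s_k=(cy_k-p_k)^+$. On $B_R\cap\{s_k>0\}$ we have $\tau_k>0$, hence $\xi_k=0$, and also $u_k\le\varepsilon$. Lemma 2.2 gives

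$$
\Delta s_k\ge\chi_{\{s_k>0\}}\quad\text{in }B_R. \tag{17}
$$

The limit $s=(cy-p)^+$ is subharmonic, and $\theta(r)=|B_r\cap\{s>0\}|/|B_r|\to0$ as $r\to0$. Iterating

$$
\sup_{B_{r/2}}s\le2^n\theta(r)\sup_{B_r}s
$$

gives $\sup_{B_r}s=o(r^2)$. We can thus fix $r<R/6$ such that, for large $k$,

$$
\sup_{B_{3r}}s_k\le2^nM_{6r}s_k(x_0)\le r^2/(2n).
$$

The function $\beta=((|x-x_0|-r)^+)^2/(2n)$ satisfies $\Delta\beta\le1$, and $(s_k-\beta)^+$ vanishes in $B_{3r}\setminus B_{2r}$. Testing (17) with $(s_k-\beta)^+$ on $B_{3r}$ gives $s_k\le\beta$. Hence $p_k\ge cy_k\ge0$ in $B_r$.

*Step 3: The local gap estimate.* Let $B$ be a ball, compactly contained in $\Omega$, on which Steps 1 and 2 apply. There $p_k=p_k^+$, so (6) shows $Ap_k\in L^\infty(B)$. Consequently $p_k\in C^1(B)\cap H^2_{loc}(B)$ and $\ell_k=0$ in $B$.

For $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$, put

$$
v=\zeta p_k,\qquad\eta=-\zeta\mu_k,\qquad h=Av-\eta=\zeta\chi_{\{p_k>0\}}g_k-2\nabla\zeta\cdot\nabla p_k-p_k\Delta\zeta .
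$$

Then $|v|\le\gamma_ky_k$ and $|\eta|\le\gamma_k\xi_k$. The function $h$ is bounded, and both control bounds are uniformly inactive on its support. So this direction is admissible in (16).

The norms $\|v\|$ and $\|h\|$ are bounded independently of $k$, and so is $j''(y_k)$. Since $\langle\eta,v\rangle=-\gamma_k^2\int\zeta^2\xi_ky_k$, we get

$$
\gamma_k^3\int\zeta^2\xi_ky_k\le C .
$$

Thus Assumption 2.8 holds with $\omega'=B$ and $q=\infty$, and Lemma 2.10 gives $p^+\sigma=0$ in $B$. Proposition 2.5 and (10) complete the proof. □

## 3. POINT TRACKING CONTROL PROBLEM

Let $n\le3$, let $I\subset\Omega$ be finite, and let $j(y)=\frac12\sum_{a\in I}(y(a)-y_a)^2$ with $y_a\in\mathbb R$. The other data are as in Assumption 2.1. Following [6, 12], we replace $j$ in $(P_\gamma)$ by

$$
j_r(y)=\frac12\sum_{a\in I}M_r\big((y-y_a)^2\big)(a).
$$

In [12, Thm. 3.13], a weak form of C-stationarity is obtained for a modified problem with an upper bound on $\xi$, assuming bounds on the controls and on a product of multipliers. We need neither the modification nor these bounds. As in [16], we use $H^1$-estimates for the adjoint state only away from its singular sources.

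**Theorem 3.1.** *Let $r_k\to0$ and $\gamma_kr_k^{n/2}\to\infty$, and let $(y_k,u_k,\xi_k)$ be first order points of $(P_{\gamma_k})$ with tracking term $j_{r_k}$. Then a subsequence satisfies (9) with $\omega=\Omega\setminus I$ and $g=0$. Its limit is C-stationary in $\omega$, the state $y$ is continuous in $\Omega$, and*

$$
Ap=\sum_{a\in I}(y_a-y(a))\delta_a\quad\text{in the open set }\{y>0\}. \tag{18}
$$

*The limit is M-stationary in $\omega$ in each of the following cases:*

1. *For some $q\in[2,\infty]$ we have $(u_0+f)^-\in L^q_{loc}(\omega)$ and (2).*
2. *The iterates are second order points, $f$ is continuous, and Assumption 2.12 holds.*

*Proof.* Put $e_{k,a}=|B_{r_k}|^{-1}\chi_{B_{r_k}(a)}$ and $e_k=\sum_ae_{k,a}$, so that $g_k=\sum_a(y_a-y_k)e_{k,a}$. For $n\le3$, the operator $A^{-1}$ is bounded from $L^2$ to $L^\infty$ and from $L^1$ to $L^{5/2}$.

Since $y_k\ge0$, we have $g_k^+\le Ce_k$ and thus $\|g_k^+\|/\gamma_k\to0$. By (6), $p_k^+\le CA^{-1}e_k$ is bounded in $L^{5/2}(\Omega)$. Then (5) bounds $y_k$ in $L^\infty(\Omega)$. It follows that $|g_k|\le Ce_k$ and, again by (6), $|p_k|\le CA^{-1}e_k$.

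Near any compact subset of $\omega$, the functions $p_k^\pm$ are subharmonic for large $k$. Caccioppoli's inequality bounds them in $H^1_{loc}(\omega)$. A subsequence of $p_k$ therefore converges a.e. and, by the $L^{5/2}$-bound, in $L^2(\Omega)$.

By (5), $\xi_k$ and $Ay_k$ are bounded in $L^2(\Omega)$. Along a further subsequence, $\xi_k$ converges weakly, and $y_k$ converges in $H_0^1(\Omega)$ and locally uniformly. From (7),

$$
\gamma_k(\xi_k,y_k)\le\|g_k^+\|\,\|p_k^+\|/\gamma_k\to0 .
$$

This proves (9), and Proposition 2.5 applies.

On a compact subset of $\{y>0\}$ we have $y_k\ge c>0$ for large $k$. There $\vartheta_k=0$ and $\gamma_k\xi_k\to0$ in $L^1$, which gives (18).

In the first case, Lemma 2.10 applies with $\omega'=\omega$. In the second, the local argument of Theorem 2.13 applies at the points of $\omega$, because $g_k$ and $j_{r_k}''$ vanish on compact subsets of $\omega$ for large $k$. □

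No condition on $\lambda$ is asserted at tracking points where $y(a)=0$.

## 4. EXAMPLES

### 4.1. Optimality of the Rate

Let $n\ge2$, $\Omega=B_1(0)$, $\nu=1$ and $U_{ad}=L^2(\Omega)$. Then $p=u$ is the only possible multiplier in Definition 2.4. Let $j(y)=\beta(\int_\Omega y)$, where $\beta$ is smooth, convex, non-increasing and bounded below, with $\beta(t)=-t$ for $t\le T$. Thus $-1\le j'\le0$.

**Theorem 4.1.** *For sufficiently large $T$, the following statements hold.*

*(a) Let $q\in[2,\infty]$, and let $\varphi(t)\to\infty$ as $t\to\infty$. There are $f\in L^q(\Omega)$, $\gamma_k\to\infty$ and first order points of $(P_{\gamma_k})$ with*

$$
\langle\xi_k,y_k\rangle\le\varphi(\gamma_k)\,\gamma_k^{-2-q'}
$$

*that converge to a point which is not M-stationary.*

*(b) There are $f\in\bigcap_{q<\infty}L^q(\Omega)$, $\gamma_k\to\infty$ and strict local minimizers of $(P_{\gamma_k})$ that converge to a point which is not M-stationary.*

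*Proof.* We first build stationary points whose contact sets are disjoint spheres. Each sphere is then replaced by small holes, in the spirit of [10, 11]. All states will be bounded by a constant depending only on $n$. For large $T$, the functional $j$ is therefore affine near them, with $g=1$.

*Step 1: Contact on spheres.* For $0<s<1$, let $\sigma_s$ be the uniform probability measure on $\Sigma_s=\{|x|=s\}$. Put

$$
e_s=A^{-1}\sigma_s,\qquad N(s)=\|e_s\|,\qquad Z_s=A^{-1}e_s/N(s).
$$

The function $N$ is smooth, and $Z_s(x)=(e_{|x|},e_s)/N(s)$ for $x\neq0$. By the Cauchy–Schwarz inequality, $Z_s(x)\le N(|x|)$, with equality only for $|x|=s$.

From now on $s\in[\frac14,\frac34]$. With $d=1-|x|^2$ we have $Z_s\le C_0d$. Take $\zeta_0\in C_c^\infty(\Omega\setminus\{0\})$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ for $\frac14\le|x|\le\frac34$, and let

$$
\Psi=\zeta_0N(|\cdot|)+(1-\zeta_0)(C_0+1)d.
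$$

For $\kappa>0$ and $\kappa_s=\kappa/N(s)$, define

$$
Y_s=\kappa(\Psi-Z_s),\qquad P_s=\frac d{2n}-\kappa_se_s,\qquad f_0=\kappa A\Psi-\frac d{2n}.
$$

We fix $\kappa$ so small that $P_s\ge d/(4n)$. Then

$$
AY_s=P_s+f_0,\qquad AP_s=1-\kappa_s\sigma_s .
$$

The functions $Y_s\ge0$ are bounded in $C^2(\overline\Omega)$ and depend continuously on $s$ in $C(\overline\Omega)$. In $\Omega$ they vanish exactly on $\Sigma_s$, and $Y_s\ge\kappa d$ near $\partial\Omega$.

*Step 2: Small holes.* Fix $s$ and $0<\varepsilon<\frac1{10}$. Let $U'\subset U$ be the open neighborhoods of $\Sigma_s$ of radii $\varepsilon$ and $2\varepsilon$. Take $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$, $\zeta=1$ on $U'$ and $|D^i\zeta|\le C\varepsilon^{-i}$ for $i=1,2$.

Approximate $\kappa_s\sigma_s$ weakly by finite sums $\sum\alpha_i\delta_{x_i}$ of the same mass, with $\alpha_i>0$ and $x_i\in\Sigma_s$. The functions

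$$
\hat P=A^{-1}\Big(1-\sum\alpha_i\delta_{x_i}\Big)\le\frac d{2n}
$$

converge to $P_s$ in $L^1(\Omega)$, and in $C^1$ away from $\Sigma_s$. Hence $\hat P^+\to P_s$ in every $L^t(\Omega)$, $t<\infty$. Since $n\ge2$, $\hat P$ tends to $-\infty$ at each $x_i$. We fix an approximation that is close enough for (19) below and satisfies $\hat P\ge d/(8n)$ at distance at least $\varepsilon/2$ from $\Sigma_s$.

For small $\delta>0$, the sets

$$
H=\{\hat P\le-\delta\}\quad\text{and}\quad E=U\cap\{\hat P\le\delta\}
$$

are compact subsets of $U'$. Put $L=E\setminus H$ and

$$
p=0\text{ on }H,\qquad p=\frac{(\hat P+\delta)^2}{4\delta}\text{ on }L,\qquad p=\hat P\text{ on }\Omega\setminus E .
$$

Then $0\le p\in W^{2,\infty}(\Omega)$ and $Ap=1-m$, where

$$
m=\chi_H+\chi_L\frac{\delta-\hat P+|\nabla\hat P|^2}{2\delta}\ge0.
$$

The divergence theorem gives $\int m=\kappa_s$. As $\delta\to0$, the functions $p$ stay bounded in $C^1(\overline\Omega)$ and tend uniformly to $\hat P^+$.

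For $\gamma\ge1$ set

$$
u=p,\qquad\vartheta=\chi_H,\qquad\xi=(m+\vartheta)/\gamma,\qquad z=A^{-1}(p-P_s+\xi).
$$

The function $A^{-1}\xi=(A^{-1}(1+\vartheta)-p)/\gamma$ is $O(1/\gamma)$ in $C^1(\overline\Omega)$, uniformly in $\delta$. So if $\hat P$ was chosen close enough to $P_s$, then for all small $\delta$ and large $\gamma$,

$$
\|p-P_s\|+\|z\|_{C^1(\overline\Omega)}\le\varepsilon^2,\qquad Y_s+z-p/\gamma\ge Y_s/2\ \text{ outside }U'. \tag{19}
$$

With $\pi=((\hat P-\delta)^+)^2$, define

$$
b=\zeta\Big(\frac{p+\pi}\gamma-Y_s-z\Big),\qquad y=Y_s+z+b .
$$

Then

$$
\tau=\gamma y-p=\zeta\pi+(1-\zeta)\big(\gamma(Y_s+z)-p\big)
$$

is continuous and non-negative. In $\Omega$ it vanishes exactly on $E$, and $\tau\ge\gamma Y_s/2$ outside $U$. Also $y\ge0$, and $y=0$ on $H$. Thus (4) holds with $g=1$ and force $f_0+Ab$.

In $U$ we have $Y_s=O(\varepsilon^2)$ and $\nabla Y_s=O(\varepsilon)$. Moreover, $A(\zeta(p+\pi))+m$ is bounded uniformly in $\delta$. For large $\gamma$ this gives

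$$
|b|\le C_1\varepsilon^2,\qquad|Ab|\le C_1\chi_U+2m/\gamma, \tag{20}
$$

where $C_1$ depends only on $n$. Since $\delta m$ is bounded, $\int m=\kappa_s$ and $p\le\delta$ on $E$, we also have

$$
\|m\|_{L^q(\Omega)}\le C_2\,\delta^{-1/q'},\qquad\gamma^2(\xi,y)=(m,p)\le\kappa_s\delta, \tag{21}
$$

where $C_2$ is independent of $\delta$ and $\gamma$.

*Step 3: A common force.* We carry out Step 2 for $s_k=\frac12+\frac1{4k}$. Choose $\varepsilon_k\to0$ such that the sets $U_k$ are disjoint and

$$
C_1\varepsilon_k^2\le\tfrac14Y_{s_l}\quad\text{on }U_k\text{ for all }l\ne k.
$$

This is possible because $s_k$ is not in the closure of $\{s_l\mid l\neq k\}$.

For (a), take $\gamma_k=2^kC_{2,k}\,\delta_k^{-1/q'}$. By (21), $\|m_k/\gamma_k\|_{L^q}\le2^{-k}$, and $\gamma_k^{2+q'}$ times the gap is at most $\kappa_{s_k}(2^kC_{2,k})^{q'}$. This is at most $\varphi(\gamma_k)$ once $\delta_k$ is small.

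For (b), take $\gamma_k=1/(10\delta_k)$. By (21), we can make $\delta_k$ so small that $\|m_k/\gamma_k\|_{L^{k+1}}\le2^{-k}$.

In both cases we also require $\gamma_k\ge k$. Set

$$
b=\sum_lb_l,\qquad f=f_0+Ab,\qquad y_k=Y_{s_k}+z_k+b.
$$

By (20), $f$ has the asserted integrability. The terms $b_l$ with $l\ne k$ vanish on $U_k$ and leave $\tau_k\ge\gamma_kY_{s_k}/4$ outside $U_k$. Hence $(y_k,u_k,\xi_k)$ is a first order point for the force $f$, with the same gap and the same zero set of $\tau_k$ as before.

These points converge to $(Y_{1/2}+b,P_{1/2},0)$. In the limit $\lambda=-\kappa_{1/2}\sigma_{1/2}$, so $\langle\lambda,p^+\rangle<0$. The limit is not M-stationary, and (a) is proved.

*Step 4: Local minimality in case (b).* We omit $k$. For small feasible increments $(v,h,\eta)$, the system (4) shows that $J_\gamma$ changes by

$$
\langle\vartheta,y+v\rangle+\langle\xi+\eta,\tau\rangle+\tfrac12\|h\|^2+\gamma\big(\|\nabla v\|^2-(h,v)\big).
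$$

The first two terms are non-negative. Suppose that the sum is non-positive along non-zero increments $(v_i,h_i,\eta_i)\to0$. Then $t_i=\|h_i\|>0$, $\|\nabla v_i\|=O(t_i)$, and the first two terms are $O(t_i^2)$. A weak accumulation point $(v,h)$ of $(v_i,h_i)/t_i$ satisfies $\|h\|\le1$ and

$$
\tfrac12+\gamma\big(\|\nabla v\|^2-(h,v)\big)\le0. \tag{22}
$$

The bound on the first term gives $v=0$ a.e. on $H$. The bound on the second gives $Av=h$ in $D=\Omega\setminus E$, where $\tau$ is continuous and positive and $\xi=0$.

Write $v=v_0+w$, where $v_0\in H_0^1(D)$ solves $Av_0=h$ in $D$. Then $w$ is orthogonal to $H_0^1(D)$, vanishes on $H$, and

$$
\|\nabla v\|^2-(h,v)=\|\nabla w\|^2-(h,w).
$$

As $w$ vanishes near the points $x_i$, we may test $A\hat P=1$ with $\chi_E(\delta-\hat P)w^2\ge0$. This gives

$$
\int_Lw^2|\nabla\hat P|^2\le2\int_L(\delta-\hat P)\,w\,\nabla\hat P\cdot\nabla w,
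$$

and hence $\|w\nabla\hat P\|_{L^2(L)}\le4\delta\|\nabla w\|$. Since $\chi_D(\hat P-\delta)w\in H_0^1(D)$ and $\hat P\ge0$ in $D$,

$$
\int_Dw\,\nabla\hat P\cdot\nabla w=\int_D(\delta-\hat P)|\nabla w|^2\le\delta\|\nabla w\|^2 .
$$

Testing $A\hat P=1$ with $w^2$ now yields

$$
\|w\|^2=2\int_{L\cup D}w\,\nabla\hat P\cdot\nabla w\le10\delta\|\nabla w\|^2=\|\nabla w\|^2/\gamma .
$$

Thus the left-hand side of (22) is at least $\frac12+\gamma^2\|w\|^2-\gamma\|w\|\ge\frac14$. This contradiction proves (b). □

The example in (b) satisfies every hypothesis of Theorem 2.13 except $f\in L^\infty_{loc}(\Omega)$.

### 4.2. Strong Stationarity Can Fail

**Example 4.2.** Let $\phi>0$ be the first Dirichlet eigenfunction, with $A\phi=\alpha\phi$ and $\|\phi\|=1$. Take $\nu=1$, $U_{ad}=L^2(\Omega)$, $f=-\phi$ and $j(y)=\beta((y,\phi))$, where $\beta\in C_c^\infty(\mathbb R)$ equals $-\frac12(1+\alpha t)^2$ for $|t|\le2$. For $\gamma_k\ge k+\alpha$, the functions

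$$
y_k=\phi/k,\qquad u_k=p_k=(1+\alpha/k)\phi,\qquad\xi_k=\vartheta_k=0
$$

solve (4) with gap zero. Admissible directions in (16) have $\eta=0$, and the form equals $\|h\|^2-(h,\phi)^2\ge0$. Hence Theorems 2.11 and 2.13 both apply.

The limit has $y=\xi=0$ and $p=\phi>0$, while strong stationarity requires $p\le0$ on the biactive set. So M-stationarity cannot be replaced by strong stationarity in either theorem.

## REFERENCES

[1] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

[2] A. Alphonse. Optimality conditions for risk-averse control of elliptic variational inequalities under uncertainty. arXiv:2611.40035, 2026.

[3] A. Alphonse and G. Wachsmuth. Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029, 2024.

[4] M. Anitescu, P. Tseng, and S. J. Wright. Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. *Math. Program.*, 110:337–371, 2007.

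[5] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[6] C. Brett, C. M. Elliott, M. Hintermüller, and C. Löbhard. Mesh adaptivity in optimal control of elliptic variational inequalities with point-tracking of the state. *Interfaces Free Bound.*, 17:21–53, 2015.

[7] H. Brezis and A. C. Ponce. Kato's inequality when Δu is a measure. *C. R. Math. Acad. Sci. Paris*, 338:599–604, 2004.

[8] L. A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.*, 4:383–402, 1998.

[9] L. A. Caffarelli, D. Jerison, and C. E. Kenig. Some new monotonicity theorems with applications to free boundary problems. *Ann. of Math.*, 155:369–404, 2002.

[10] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, 1997.

[11] F. Harder and G. Wachsmuth. The limiting normal cone of a complementarity set in Sobolev spaces. *Optimization*, 67:1579–1603, 2018.

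[12] M. Hintermüller, C. Löbhard, and M. H. Tber. An ℓ¹-penalty scheme for the optimal control of elliptic variational inequalities. In *Numerical Analysis and Optimization*. Springer, 2015.

[13] X. M. Hu and D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *J. Optim. Theory Appl.*, 123:365–390, 2004.

[14] J. Jarušek and J. V. Outrata. On sharp necessary optimality conditions in control of contact problems with strings. *Nonlinear Anal.*, 67:1117–1128, 2007.

[15] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[16] I. Neitzel and G. Wachsmuth. First-order conditions for the optimal control of the obstacle problem with state constraints. arXiv:2012.15324.

[17] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.*, 25:1–22, 2000.

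[18] A. Schiela and D. Wachsmuth. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal.*, 47:771–787, 2013.

[19] B. Velichkov. A note on the monotonicity formula of Caffarelli–Jerison–Kenig. *Rend. Lincei Mat. Appl.*, 25:165–189, 2014.

[20] G. Wachsmuth. Towards M-stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Control Optim.*, 54:964–986, 2016.
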